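# Sharp Last-Iterate Rates of the Dual Proximal Gradient Method with Coupling Constraints in Multi-Cluster Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Hu proved an ergodic $O(1/T)$ rate for the dual objective and the consensus error of their cluster-based dual proximal gradient algorithm. We determine the worst-case rates of the last iterate of the same algorithm, under a weaker step-size condition and including the primal objective and constraint violation. After $O(\tau\log^3\tau)$ iterations, where $1/\tau$ is the spectral gap, these errors are $O(T^{-3/4})$. The general theory gives only $o(T^{-1/2})$. The exponent $3/4$ is optimal among bounds that are uniform in the network size, and for conic coupling it is optimal already with two agents. For inequality coupling, the rate becomes $O(1/T)$ after $O(\chi\log\chi)$ iterations, where $1/\chi$ is the least eigenvalue of a grounded Laplacian, and it is asymptotically $o(1/T)$. We construct instances on every connected graph showing that the second transient time is sharp up to a constant, and the first up to logarithmic factors.

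## I. Introduction

### A. Background and Motivation

In a multi-cluster network, the agents of each cluster must agree on one decision, while the decisions of different clusters compete for shared resources. Wang and Hu [1] proposed the cluster-based dual proximal gradient (CDPG) algorithm for this problem. It uses constant, agent-dependent step-sizes and communication between neighbors only.

Their main theorem [1, Thm. 1] bounds the dual objective error and the dual consensus error by $O(1/T)$ at the *average* of the first $T$ iterates. It does not cover the current iterate or the primal decisions computed from it. We ask how fast these converge, and how long the network delays that convergence.

### B. Literature Review

CDPG is a linearized augmented Lagrangian method, of the same family as the Condat–Vũ algorithm [2], [3] and PG-EXTRA [4]. For this family the known last-iterate rate is $o(T^{-1/2})$ [5], and the exponent cannot be improved for general nonsmooth problems [6]. Recent distributed results have the same exponent. Pu, Tam and Timms [7] prove that the *squared* residual of PG-EXTRA is $o(1/T)$, and Qiu and Lin [8] obtain a non-ergodic $O(T^{-1/2})$ rate under coupling constraints.

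Better rates have been obtained by changing the algorithm. Time-varying momentum gives last-iterate rates $O(1/T)$ or $o(1/T)$ [7], [9], [10]. The centralized accelerated dual method has rate $O(1/T^2)$ [11], and accelerated decentralized methods with Chebyshev inner loops are developed in [12]. Our subject is the unmodified iteration, and our lower bounds concern that iteration only.

The contributions are the following.

- **A sharp exponent $3/4$.** The last iterate has residual $O(T^{-3/4})$ after a time that depends on the network only through the spectral gap (Theorem 1). This holds for every conic coupling constraint, and the exponent is optimal (Theorems 3 and 4). To our knowledge, neither bound was known.
- **The $1/T$ regime and its exact onset.** For the inequality constraints of [1], the residual is $O(1/T)$ after $O(\chi\log\chi)$ iterations, and it is $o(1/T)$ (Theorem 2). This waiting time is necessary on every graph (Theorem 3). Since $\chi$ grows at least linearly in the number of agents, no spectral gap can remove it.
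- **Primal guarantees and larger steps.** The rates also hold for the primal objective and the primal constraint violation. The step-size condition contains that of [1] and can be met with local information.

Several ingredients come from earlier work. The factor $3/4$ in the step-size condition, which is unrelated to the exponent, and the modified norm that goes with it are due to He, Ma and Yuan [13] and Li and Yan [14]. The proof of Theorem 2 adds a squared successive difference to the augmented Lagrangian, as Hong [15] does for nonconvex problems. Error bounds for polyhedral constraints play a related role in [16]. The dyadic estimate in Lemma 4 is modeled on Young integration [17].

Section II collects standard tools, and Section III states the problem. Section IV gives the upper bounds, Section V gives the lower bounds, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

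### A. Notations

For a symmetric, possibly indefinite matrix $X$, we write $\|u\|_X^2=u^\top Xu$. The indicator function of a set $C$ is $\mathbb I_C$, and the Euclidean projection onto it is $\mathrm P_C$. The polar of a cone $\mathcal K$ is $\mathcal K^\circ$. Inequalities between vectors are entrywise, $\otimes$ is the Kronecker product, and $\mathrm i$ is the imaginary unit.

### B. Proximal Mapping

Let $\psi$ be proper, closed and convex, and let $X\succ0$. Then $\mathrm{prox}^X_\psi[v]$ is the unique point $u$ with $X^{-1}(v-u)\in\partial\psi(u)$.

### C. Fenchel Conjugate

The conjugate of $\psi$ is $\psi^\diamond(v)=\sup_y\{\langle v,y\rangle-\psi(y)\}$.

**Lemma 1** ([18, Chs. 4–5]). *Let $\psi$ be proper, closed and convex.*

1. *The statements $v\in\partial\psi(y)$, $y\in\partial\psi^\diamond(v)$ and $\psi(y)+\psi^\diamond(v)=\langle v,y\rangle$ are equivalent.*
2. *$\psi$ is $\sigma$-strongly convex if and only if $\psi^\diamond$ has a $1/\sigma$-Lipschitz gradient.*
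3. *If $\nabla\psi$ is $h$-Lipschitz, then $\psi(u')\le\psi(u)+\langle\nabla\psi(u),u'-u\rangle+\frac h2\|u'-u\|^2$ and $\langle\nabla\psi(u)-\nabla\psi(u'),u-u'\rangle\ge\frac1h\|\nabla\psi(u)-\nabla\psi(u')\|^2$.*

## III. Problem Formulation

### A. Network Model

There are $N$ clusters. Cluster $i$ has $n_i$ agents and communication graph $G_i$. The whole network has $n=\sum_in_i\ge2$ agents and graph $G$. We write $a=(i,j)$ for the $j$th agent of cluster $i$. Let $\mathsf L^i$ be the Kronecker product of the Laplacian of $G_i$ with $I_M$, and let $\mathsf L^i_j$ be its $j$th column block.

### B. The Optimization Problem

For a nonempty closed convex cone $\mathcal K\subseteq\mathbb R^B$, consider

$$
\text{(P1)}\qquad\min_{x_1,\dots,x_N\in\mathbb R^M}\ \sum_{i=1}^N\sum_{j=1}^{n_i}\big(f_{ij}(x_i)+g_{ij}(x_i)\big)\quad\text{subject to}\quad\sum_{i=1}^NA_ix_i-b\in\mathcal K^\circ .
$$

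The problem of [1], with constraint $\sum_iA_ix_i\le b$, is the case $\mathcal K=\mathbb R^B_+$. Equality coupling is the case $\mathcal K=\mathbb R^B$. The next two assumptions are those of [1].

**Assumption 1.** The graphs $G$ and $G_i$ are undirected and connected.

**Assumption 2.** All $f_a$ and $g_a$ are proper, closed and convex, and $f_a$ is $\sigma_a$-strongly convex with $\sigma_a>0$.

## IV. Main Result

### A. Dual Problem

We recall the construction of [1]. Agent $a=(i,j)$ holds $\lambda_a=(\mu_a,\gamma_a,\theta_a)\in\mathbb R^M\times\mathbb R^{n_iM}\times\mathbb R^B$. Split $b=\sum_ab_a$, and set $\mathsf A_a=A_i/n_i$ and $\mathbf H_a=[-I,-\mathsf L_j^{i\top},-\mathsf A_a^\top]$. Define

$$
P(\lambda)=\sum_a\big(f_a^\diamond(\mathbf H_a\lambda_a)+b_a^\top\theta_a\big),\qquad Q(\lambda)=\sum_a\big(g_a^\diamond(\mu_a)+\mathbb I_{\mathcal K}(\theta_a)\big).
$$

By Lemma 1, the $a$th term of $P$ has an $h_a$-Lipschitz gradient, where $h_a=\|\mathbf H_a\|^2/\sigma_a$.

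Let $Z\lambda$ list the differences of the $\gamma_a$ along the edges of each $G_i$ and the differences of the $\theta_a$ along the edges of $G$. The dual problem is

$$
\text{(P2)}\qquad\min_\lambda\ \Phi(\lambda)=P(\lambda)+Q(\lambda)\quad\text{subject to}\quad Z\lambda=0 .
$$

The theorem of [1] is stated relative to a saddle point of (P2). We assume its existence directly, in place of a constraint qualification.

**Assumption 3.** The function $\Phi(\lambda)+\omega^\top Z\lambda$ has a saddle point.

### B. Distributed Optimization Algorithm

Let $S$ be the diagonal matrix carrying the step-size $c_a>0$ on the block of agent $a$. Let $D$ be the diagonal matrix carrying a positive weight on the block of each edge. The CDPG iteration is

$$
\begin{aligned}
\lambda^{t+1}&=\mathrm{prox}^S_Q\big[\lambda^t-S\big(\nabla P(\lambda^t)+Z^\top\omega^t+Z^\top DZ\lambda^t\big)\big],\\
\omega^{t+1}&=\omega^t+DZ\lambda^{t+1}.
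\end{aligned}\tag{1}
$$

Iteration $t\ge1$ also produces two local estimates of $x_i$, one for $f_a$ and one for $g_a$:

$$
y_a^t=\nabla f_a^\diamond(\mathbf H_a\lambda_a^{t-1}),\qquad z_a^t=y_a^t-(\mu_a^t-\mu_a^{t-1})/c_a\in\partial g_a^\diamond(\mu_a^t).
$$

**Normalization.** Put

$$
u=S^{-1/2}\lambda,\quad w=D^{-1/2}\omega,\quad\zeta=(u,w),\quad K=D^{1/2}ZS^{1/2},\quad W=K^\top K,\quad H=\mathrm{diag}[c_ah_aI].
$$

From now on, $P$, $Q$ and $\Phi$ are regarded as functions of $u$. With $d^t=u^t-u^{t-1}$ and $p^t=\nabla P(u^t)$, iteration (1) reads, for $t\ge1$,

$$
(I-W)d^t+p^{t-1}+q^t+K^\top w^t=0,\qquad w^t-w^{t-1}=Ku^t,\qquad q^t\in\partial Q(u^t).\tag{2}
$$

Its fixed points are exactly the saddle points $\zeta^*=(u^*,w^*)$. They are characterized by $Ku^*=0$ and $q^*:=-p^*-K^\top w^*\in\partial Q(u^*)$, where $p^*=\nabla P(u^*)$.

Let $\Pi$ be the orthogonal projection onto $\ker K$. It leaves the $\mu_a$ unchanged and replaces the $\gamma_a$ and $\theta_a$ by weighted averages. Since $\mathcal K$ is convex,

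$$
Q(\Pi u)\le Q(u)\quad\text{for all }u.\tag{3}
$$

We call a saddle point *balanced* if $Kq^*=0$. Every saddle point can be made balanced by changing $w^*$ alone. Indeed, (3) gives $Q(u)\ge Q(\Pi u)\ge Q(u^*)+\langle\Pi q^*,u-u^*\rangle$. Hence $\Pi q^*\in\partial Q(u^*)$, and $q^*-\Pi q^*$ lies in the range of $K^\top$.

**Assumption 4.** For some $\delta\in(0,1)$,

$$
\tfrac12H+\tfrac34W\preceq(1-\delta)I.\tag{4}
$$

**Remark 1.** The rule of [1] is $c_a\le1/(h_a+\|Z^\top DZ\|)$. It implies $H+W\preceq I$, and hence (4) with $\delta=1/4$. Condition (4) also follows from the local rule $c_a\le2(1-\delta)/(h_a+3\deg_a)$, where $\deg_a$ is the larger of the weighted degrees of $a$ in $G$ and $G_i$. This is because a Laplacian is at most twice its diagonal.

**Network constants.** The matrix $W$ is block diagonal with respect to $(\mu,\gamma,\theta)$, and it vanishes on $\mu$. On each of the $B$ coordinates of $\theta$ it acts as

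$$
\mathcal W=\mathrm{diag}[c_a^{1/2}]\,L_G\,\mathrm{diag}[c_a^{1/2}]\in\mathbb R^{n\times n},
$$

where $L_G$ is the weighted Laplacian of $G$. The kernel of $\mathcal W$ is spanned by the positive unit vector $\mathbf k\propto(c_a^{-1/2})_a$.

Let $\mathcal W_{-a}$ be the *grounded* matrix obtained by deleting row and column $a$. Let $\lambda^+_{\min}$ denote the least nonzero eigenvalue. Define

$$
\tau=\max\Big\{1,\frac1{\lambda_{\min}^+(W)}\Big\},\qquad\chi=\max\Big\{\tau,\ \max_a\frac1{\lambda_{\min}(\mathcal W_{-a})}\Big\}.
$$

**Example 1.** On the complete graph with single-agent clusters and $\mathcal W=I-\frac1n\mathbf 1\mathbf 1^\top$, we have $\tau=1$ and $\chi=n$. On every graph, $\chi\ge\frac34(n-1)$. To see this, delete the smallest entry of $\mathbf k$ and use the result as a test vector, noting that $\mathcal W\preceq\frac43I$.

### C. Convergence Analysis

By (4), $I-W/2\succeq I/3$. Fix a saddle point $\zeta^*$, and define a norm, the initial distance and the residual by

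$$
\|\zeta\|_\sharp^2=\|u\|^2_{I-W/2}+\|w\|^2,\qquad R=\|\zeta^0-\zeta^*\|_\sharp,\qquad\rho_t=\|\zeta^t-\zeta^{t-1}\|_\sharp .
$$

Assumptions 1–4 are in force throughout this subsection.

**Lemma 2.** *Consider two runs of (2), and let $\Delta$ denote the difference of corresponding quantities. For $t\ge1$,*

$$
\|\Delta\zeta^{t-1}\|_\sharp^2-\|\Delta\zeta^t\|_\sharp^2\ge\frac\delta3\big(\|\Delta d^t\|^2+\|K\Delta u^t\|^2+\|\Delta p^{t-1}\|^2\big)+2\langle\Delta q^t,\Delta u^t\rangle.\tag{5}
$$

Appendix A contains the proof.

The last term of (5) is nonnegative. Comparing a run with its own shift shows that $\|\zeta^{t+m}-\zeta^t\|_\sharp$ is nonincreasing in $t$ for each $m$. In particular, $\rho_t$ is nonincreasing. Comparing it with the constant run $\zeta^*$ gives

$$
\|\zeta^t-\zeta^*\|_\sharp\le R,\qquad\sum_{t\ge1}\big(\|d^t\|^2+\|Ku^t\|^2+\|p^{t-1}-p^*\|^2\big)\le\frac{3R^2}\delta.\tag{6}
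$$

Thus $\rho_T\le R\sqrt{3/(\delta T)}$, which has the previously known exponent.

The residual controls all the errors of interest. Let $\Phi^*$ and $F^*$ be the optimal values of (P2) and (P1), and let $x^*$ solve (P1). Let $y_i^t$ stack the $y^t_{ij}$, and put $\varpi_i=\sum_j1/c_{ij}$. The primal objective $F_t$ and the constraint violation $\mathcal V_t\ge0$ are given by

$$
F_t=\sum_a\big(f_a(y_a^t)+g_a(z_a^t)\big),
$$

$$
\mathcal V_t^2=\sum_ac_a\|y_a^t-z_a^t\|^2+\sum_i\frac{\|\mathsf L^iy_i^t\|^2}{\varpi_i}+\frac{\|\mathrm P_{\mathcal K}[\sum_a\mathsf A_ay_a^t-b]\|^2}{\sum_i\varpi_i}.
$$

**Lemma 3.** *For every saddle point and every $t\ge1$,*

$$
\|Z\lambda^t\|_D=\|Ku^t\|\le\rho_t,\qquad|\Phi(u^t)-\Phi^*|\le(3R+\|w^*\|)\rho_t,
$$

$$
\mathcal V_t\le\rho_t,\qquad|F_t-F^*|\le(3R+\|u^*\|)\rho_t,\qquad\sum_{i,j}\sigma_{ij}\|y_{ij}^t-x_i^*\|^2\le3R\rho_t .
$$

Appendix B contains the proof.

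Let $r_0$ be the least integer $r\ge3$ with $2^r\ge784r^2\tau/\delta$, and set

$$
T_1=4r_02^{r_0}=O\Big(\frac\tau\delta\ln^3\frac{2\tau}\delta\Big),\qquad T_2=\frac{280\chi}{\delta^2}\ln\frac{2\chi}\delta .
$$

The central estimate says that the trajectory is Hölder continuous in time with exponent $1/2$.

**Lemma 4.** *Let $\zeta^*$ be balanced. For all $T\ge T_1/2$ and $m\ge1$,*

$$
\|\zeta^{T+m}-\zeta^T\|_\sharp^2\le\frac{432R^2m}{\delta T}.
$$

Appendix C contains the proof.

**Theorem 1.** *Let Assumptions 1–4 hold, let $\mathcal K$ be any closed convex cone, and let $\zeta^*$ be a balanced saddle point. Then*

$$
\rho_T\le\frac{300R}{(\delta T)^{3/4}}\qquad\text{for all }T\ge T_1 .
$$

Appendix D contains the proof.

**Theorem 2.** *Let Assumptions 1–4 hold, let $\mathcal K=\mathbb R^B_+$, and let $\zeta^*$ be any saddle point. Then*

$$
\rho_T\le\frac{24R}{\delta T}\qquad\text{for all }T\ge T_2 .
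$$

*Moreover, $\zeta^t$ converges to a saddle point and $\rho_T=o(1/T)$. Hence all five errors in Lemma 3 are $o(1/T)$. For $\mathcal K=\mathbb R^B$, the same holds with $\tau$ in place of $\chi$.*

Appendix E contains the proof.

**Remark 2.** The ergodic rate of [1] remains valid under (4). The average $\bar u^T$ of $u^1,\dots,u^T$ satisfies $K\bar u^T=(w^T-w^0)/T$. Inequality (10) below gives

$$
0\le\Phi(\bar u^T)-\Phi^*+\langle w^*,K\bar u^T\rangle\le\frac{5R^2}{2\delta T}.
$$

See [19] for other ergodic bounds with large steps. The consensus error of the average has exact order $1/T$ unless $w^t\to w^0$. Apart from that case, Theorem 2 shows that the last iterate has an asymptotically smaller consensus error than the average.

**Remark 3.** Theorem 1 uses only (2)–(4), the convexity of $P$ and $Q$, and the smoothness of $P$. It therefore applies to PG-EXTRA when the agents share one nonsmooth term, since (3) is then Jensen's inequality. In that case it improves the squared residual from $o(1/T)$ [7] to $O(T^{-3/2})$.

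## V. Worst-Case Examples

### A. Inequality Coupling on an Arbitrary Graph

**Theorem 3.** *Fix any connected graph $G$ with single-agent clusters, and any step-sizes and edge weights with $\mathcal W\preceq I$. For each statement below, there are an instance of (P1) with inequality coupling and $c_ah_a=1/4$, a balanced saddle point, and an initial state with $R>0$ for which the statement holds.*

*(a) If $\tau\ge2$, then $\|Ku^T\|\ge R(2\tau)^{-1/2}e^{-T/\tau}$ for all $T$.*

*(b) If $\chi\ge48^2$, then $\|Ku^T\|\ge\frac12R\chi^{-3/4}e^{-25T/\chi}$ for all $T$.*

*(c) For a prescribed $T\ge1$, we have $\rho_T=R/(2T)$ and $\Phi(u^T)-\Phi^*=R^2/(4T)$.*

Appendix F contains the proof.

These instances satisfy (4) with $\delta=1/8$. They also satisfy the step-size rule of [1] whenever $c_a\|Z^\top DZ\|\le3/4$. The instance in (b) has dimensions $B,M=O(\sqrt\chi)$. Three consequences follow.

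- **The exponents are optimal.** Apply (b) to Example 1 at $T=\lceil n/25\rceil$. The consensus error is $\Omega(RT^{-3/4})$ although $\tau=1$, so the exponent of Theorem 1 cannot be increased. Part (c) shows the same for the explicit bound of Theorem 2.
- **The time $T_2$ has the optimal order.** At $T=\lceil\chi\ln\chi/200\rceil$, part (b) gives $T\rho_T/R=\Omega(\chi^{1/8})$. For any constant $C$, the bound $\rho_T\le CR/T$ therefore fails at this time on every graph with sufficiently large $\chi$.
- **The time $T_1$ is optimal up to a factor $O(\ln^2\tau)$.** At $T=\lceil\tau\ln\tau/8\rceil$, part (a) gives $T^{3/4}\rho_T/R=\Omega(\tau^{1/8})$.

On the complete graph of Example 1, the $1/T$ regime thus begins after $O(1)$ iterations for equality coupling. For inequality coupling it begins after $\Theta(n\log n)$ iterations in the worst case.

### B. Conic Coupling with Two Agents

For general cones, no analogue of the explicit bound of Theorem 2 holds with a waiting time that depends only on the network.

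**Theorem 4.** *Take two single-agent clusters with $c_a=1$ and edge weight $1/2$, so that $\tau=1$. For every $T\ge1$ there are a cone $\mathcal K\subset\mathbb R^4$ with four generators, an instance satisfying (4) with $\delta=1/8$, a balanced saddle point, and an initial state with $R>0$ such that*

$$
\|Ku^T\|\ge\frac{R}{11\,T^{3/4}} .
$$

Appendix G contains the proof.

## VI. Conclusion

The last iterate of CDPG obeys a $T^{-3/4}$ bound after a time set by the spectral gap. Under inequality coupling, it obeys a $1/T$ bound after a time set by the grounded Laplacian. Both exponents and the order of the second time are optimal for this algorithm. A gap of two logarithmic factors remains in the first time, and the numerical constants have not been optimized.

## Appendix

Write $\|u\|_\sharp=\|(u,0)\|_\sharp$, $E_t=\rho_t^2$ and $\hat w^t=w^t-w^*$, and put

$$
\mathcal G(u)=\Phi(u)-\Phi^*+\langle w^*,Ku\rangle\ge0 .
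$$

Condition (4) gives $W\preceq\frac43I$, $H\preceq2(I-W/2)$ and $H+W\preceq2(1-\delta)I$. Also, $|1-x|\le1-x/2$ on $[0,\frac43]$. Together with Lemma 1, these facts give $\|I-W\|\le1$ and

$$
|\langle(I-W)u,u'\rangle|\le\|u\|_\sharp\|u'\|_\sharp,\qquad|\langle\nabla P(u)-\nabla P(u'),u''\rangle|\le2\|u-u'\|_\sharp\|u''\|_\sharp.\tag{7}
$$

### A. Proof of Lemma 2

Abbreviate $d=\Delta d^t$ and $p=\Delta p^{t-1}$. Subtract the two copies of (2) and take the inner product with $2\Delta u^t$. Expanding the squares shows that

$$
\Sigma:=\|\Delta\zeta^{t-1}\|_\sharp^2-\|\Delta\zeta^t\|_\sharp^2-2\langle\Delta q^t,\Delta u^t\rangle
$$

satisfies

$$
\Sigma=\|d\|^2_{I-W}+\tfrac12\|K\Delta u^{t-1}\|^2+\tfrac12\|K\Delta u^t\|^2+2\langle p,\Delta u^{t-1}\rangle+2\langle p,d\rangle .
$$

By Lemma 1, $\langle p,\Delta u^{t-1}\rangle\ge\|p\|^2_{H^{-1}}$. We bound $\Sigma$ in two ways.

First, the two terms containing $K$ sum to at least $\frac14\|d\|_W^2$, and $2\|p\|^2_{H^{-1}}+2\langle p,d\rangle\ge-\frac12\|d\|_H^2$. By (4), $\Sigma\ge\delta\|d\|^2$.

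Second, $2\langle p,d\rangle\ge-\|p\|^2_{H^{-1}}-\|d\|^2_H$ and $H\preceq2I$. Hence

$$
\Sigma\ge(2\delta-1)\|d\|^2+\tfrac12\|K\Delta u^t\|^2+\tfrac12\|p\|^2 .
$$

Combining the two bounds with weights $1-2\delta/3$ and $2\delta/3$ gives (5). ∎

### B. Proof of Lemma 3

The first bound follows from $Ku^t=w^t-w^{t-1}$.

*Dual objective.* Convexity and (2) give

$$
\mathcal G(u^t)+\langle\hat w^t,Ku^t\rangle\le\langle p^t-p^{t-1}-(I-W)d^t,\ u^t-u^*\rangle\le3\|d^t\|_\sharp\|u^t-u^*\|_\sharp,\tag{8}
$$

where the last step uses (7). By Cauchy–Schwarz, $0\le\mathcal G(u^t)\le3R\rho_t$. This gives the bound on $\Phi$.

*Violation.* In the unnormalized variables, the $a$th block of $p^{t-1}$ is $(-y_a^t,-\mathsf L_j^iy_a^t,b_a-\mathsf A_ay_a^t)$. The $a$th block of $q^t$ is $(z_a^t,0,\vartheta_a)$, where $\vartheta_a\in\mathcal K^\circ$ and $\vartheta_a\perp\theta_a^t$.

Let $v\in\ker K$ be the vector whose unnormalized blocks are

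$$
\Big(c_a(y_a^t-z_a^t),\ \ \frac{\mathsf L^iy_i^t}{\varpi_i},\ \ \frac{\mathrm P_{\mathcal K}[\sum_{a'}\mathsf A_{a'}y_{a'}^t-b]}{\sum_{i'}\varpi_{i'}}\Big).
$$

Then $\|v\|_\sharp=\|v\|=\mathcal V_t$. By (2) and (7),

$$
\mathcal V_t^2\le-\langle p^{t-1}+q^t,v\rangle=\langle(I-W)d^t,v\rangle\le\rho_t\mathcal V_t .
$$

*Primal objective and distance.* Lemma 1 gives

$$
F_t=\langle p^{t-1},u^{t-1}\rangle-P(u^{t-1})+\langle q^t,u^t\rangle-Q(u^t).
$$

For the constant run $\zeta^*$, the primal point is feasible by the violation bound, and its value is $-\Phi^*$. By weak duality and strong convexity, this point is $x^*$, and $F^*=-\Phi^*$.

Since $\langle d^t,u^*\rangle=-\langle p^{t-1}+q^t,u^*\rangle$, the quantity $F_t-F^*+\langle d^t,u^*\rangle$ equals

$$
\big[P(u^*)-P(u^{t-1})-\langle p^{t-1},u^*-u^{t-1}\rangle\big]+\big[Q(u^*)-Q(u^t)-\langle q^t,u^*-u^t\rangle\big].
$$

By convexity, it lies between $0$ and

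$$
\begin{aligned}
\Xi&:=\langle p^{t-1}-p^*,u^{t-1}-u^*\rangle+\langle q^t-q^*,u^t-u^*\rangle\\
&=-\langle(I-W)d^t,u^t-u^*\rangle-\langle\hat w^t,Ku^t\rangle-\langle p^{t-1}-p^*,d^t\rangle\le3R\rho_t .
\end{aligned}
$$

As $Wu^*=0$, we have $|\langle d^t,u^*\rangle|\le\rho_t\|u^*\|$. This gives the bound on $F_t$. Finally, strong monotonicity of $\partial f_a$ gives $\Xi\ge\sum_{i,j}\sigma_{ij}\|y_{ij}^t-x_i^*\|^2$. ∎

### C. Proof of Lemma 4

Define

$$
\Gamma_T=\sup_{m\ge1}\frac{\|\zeta^{T+m}-\zeta^T\|^2_\sharp}m .
$$

This sequence is nonincreasing, and $\Gamma_0\le4R^2$.

Fix $T\ge0$ and $L=2^r$ with $r\ge r_0$. Since $2^r/r^2$ increases for $r\ge3$, we have $\sqrt{\tau/(\delta L)}\le1/(28r)$. Let $\mathcal I=\{T+1,\dots,T+L\}$, and put

$$
X_j=\sum_{t\in\mathcal I}\langle\hat w^{t+j},Ku^t\rangle,\qquad X=\sup_{j\ge0}X_j .
$$

*Step 1: bounding $\Gamma_{T+L}$ by $X$.* Let $\mathcal N(\zeta)=\|u\|^2_{I-W}+\|w\|^2$. By (7), $|\mathcal N(\zeta)|\le\|\zeta\|^2_\sharp$.

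Convexity and Lemma 1 give $\Phi(u^s)-\Phi(u)\le\langle p^{s-1}+q^s,u^s-u\rangle+\frac12\|d^s\|_H^2$. Substitute (2) and use $H+W-I\preceq I$. As in the proof of [1, Thm. 1], this gives, for every $\zeta=(u,w)$ with $u\in\operatorname{dom}Q$,

$$
\begin{aligned}
&\mathcal G(u^s)-\mathcal G(u)+\langle w-w^*,Ku^s\rangle-\langle\hat w^s,Ku\rangle\\
&\qquad\le\tfrac12\big(\mathcal N(\zeta^{s-1}-\zeta)-\mathcal N(\zeta^s-\zeta)+\|d^s\|^2\big).
\end{aligned}\tag{9}
$$

Taking $\zeta=\zeta^*$ and using (6), we obtain

$$
\sum_{s\ge1}\mathcal G(u^s)\le\frac{5R^2}{2\delta}.\tag{10}
$$

Now take $\zeta=\zeta^t$ in (9), and sum over $s=t+1,\dots,t+m$. Since $\mathcal G\ge0$,

$$
\begin{aligned}
\|\zeta^{t+m}-\zeta^t\|_\sharp^2\le{}&\tfrac12\|K(u^{t+m}-u^t)\|^2\\
&+\sum_{j=1}^m\Big(2\mathcal G(u^t)+\|d^{t+j}\|^2+2\langle\hat w^{t+j},Ku^t\rangle-2\langle\hat w^t,Ku^{t+j}\rangle\Big).
\end{aligned}
$$

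We sum this over $t\in\mathcal I$. The left side is at least $L\|\zeta^{T+L+m}-\zeta^{T+L}\|_\sharp^2$. The first term on the right contributes at most $6R^2/\delta$, by (6). For the last term, the identity

$$
\langle\hat w^t,Ku^{t+j}\rangle=\langle\hat w^t,\hat w^{t+j}\rangle-\langle\hat w^{t-1},\hat w^{t+j-1}\rangle-\langle\hat w^{t+j-1},Ku^t\rangle
$$

gives $-\sum_{t\in\mathcal I}\langle\hat w^t,Ku^{t+j}\rangle\le2R^2+X_{j-1}$. Using (6) and (10) for the remaining terms and dividing by $m$, we obtain

$$
L\,\Gamma_{T+L}\le\frac{18R^2}\delta+4X.\tag{11}
$$

*Step 2: the nonsmooth part of $X_j$.* Put $\tilde u^t=(I-\Pi)u^t$ and $e^s=(I-W)d^s+p^{s-1}-p^*$. By (2), $K^\top\hat w^s=-e^s-q^s+q^*$. The saddle point is balanced, so $q^*\perp\tilde u^t$. Therefore

$$
X_j=-\sum_{t\in\mathcal I}\langle q^{t+j},\tilde u^t\rangle-\sum_{t\in\mathcal I}\langle e^{t+j},\tilde u^t\rangle.\tag{12}
$$

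For any $s,t\ge1$, inequality (3) and two subgradient inequalities give

$$
\begin{aligned}
Q(u^t)\ge Q(\Pi u^t)&\ge Q(u^s)+\langle q^s,u^t-\tilde u^t-u^s\rangle\\
&\ge Q(u^t)-\langle q^s-q^t,u^s-u^t\rangle-\langle q^s,\tilde u^t\rangle .
\end{aligned}
$$

Thus $-\langle q^s,\tilde u^t\rangle\le\langle q^s-q^t,u^s-u^t\rangle$. Apply (5) to the run and its shift by $j$. It follows that the first term of (12) is at most $\frac12\|\zeta^j-\zeta^0\|_\sharp^2\le2R^2$.

*Step 3: the smooth part of $X_j$.* By (5) and (6), for every $m\ge1$,

$$
\sum_{s\ge1}\|e^s\|^2\le\frac{6R^2}\delta,\qquad\sum_{s>T}\|e^{s+m}-e^s\|^2\le\frac6\delta\|\zeta^{T+m}-\zeta^T\|_\sharp^2\le\frac{6m\Gamma_T}\delta.\tag{13}
$$

For $0\le k\le r$ and every integer $s$, let $V_k^s$ be the sum of $\tilde u^t$ over $t\in\mathcal I\cap(s-2^k,s]$. It vanishes unless $T<s<T+2L$.

The vector $V_k^s$ is orthogonal to $\ker K$. Moreover, $KV_k^s$ is an increment of $w$ over at most $2^k$ steps, starting at time $T$ or later. Hence

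$$
\|V_k^s\|^2\le\tau\min\{2^k\Gamma_T,\ 4R^2\}.\tag{14}
$$

Set $Y_k=2^{-k}\sum_{s>T}\langle e^{s+j},V_k^s\rangle$. Then $Y_0$ is the second sum in (12). From $V_{k+1}^s=V_k^s+V_k^{s-2^k}$ we get

$$
Y_k-Y_{k+1}=2^{-k-1}\sum_{s>T}\langle e^{s+j}-e^{s+j+2^k},V_k^s\rangle .
$$

Cauchy–Schwarz, (13) and (14) give

$$
|Y_k-Y_{k+1}|\le\sqrt{3L\tau/\delta}\ \Gamma_T\le\frac{L\Gamma_T}{16r},\qquad|Y_r|\le7R^2\sqrt{\frac\tau{\delta L}}\le\frac{R^2}4 .
$$

So $|Y_0|\le R^2/4+L\Gamma_T/16$, uniformly in $j$. Combining this with Step 2 and (11) yields

$$
\Gamma_{T+L}\le\frac{27R^2}{\delta L}+\frac14\Gamma_T.\tag{15}
$$

*Step 4: iteration.* Let $L_0=2^{r_0}$. Applying (15) $r_0$ times with $L=L_0$ gives

$$
\Gamma_{r_0L_0}\le\frac{36R^2}{\delta L_0}+\frac{4R^2}{L_0^2}\le\frac{54R^2}{\delta L_0}.
$$

Next apply (15) with $L=2L_0,4L_0,\dots$ in turn. By induction and monotonicity, $\Gamma_{r_0L_0+2L}\le54R^2/(\delta L)$ for every power of two $L\ge L_0$.

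Given $T\ge2r_0L_0$, let $L$ be the largest power of two not exceeding $T/4$. Then $L\ge L_0$, $L>T/8$ and $r_0L_0+2L\le T$. Hence $\Gamma_T\le432R^2/(\delta T)$. ∎

### D. Proof of Theorem 1

We show that the trajectory is nearly straight over short windows, and then apply Lemma 4.

Let $v^t=\zeta^t-\zeta^{t-1}$. By (5), $\|v^{t+1}-v^t\|^2_\sharp\le\frac3\delta(E_t-E_{t+1})$. By Cauchy–Schwarz,

$$
\|v^{t+j}-v^t\|^2_\sharp\le\frac{3m}\delta(E_t-E_{t+m})\qquad(1\le j\le m).
$$

The mean of $v^{t+1},\dots,v^{t+m}$ is $(\zeta^{t+m}-\zeta^t)/m$, whose squared norm is at most $\Gamma_t/m$. Therefore

$$
E_t\le\frac{2\Gamma_t}m+\frac{6m}\delta(E_t-E_{t+m}).
$$

Let $T'=\lceil T/2\rceil$ and $\Gamma=\Gamma_{T'}$. For $s\ge T'$ and $L\ge1$, averaging over $t=s,\dots,s+L-1$ gives

$$
E_{s+L}\le\frac{2\Gamma}m+\frac{6m^2}{\delta L}E_s .
$$

If $\delta L\ge49$, the choice $m=\lfloor\sqrt{\delta L}/7\rfloor$ yields

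$$
E_{s+L}\le\frac{28\Gamma}{\sqrt{\delta L}}+\frac18E_s .
$$

If $\delta L<49$, the same inequality holds because $E_{s+L}\le E_{T'+1}\le\Gamma$.

Start from $E_{T'+1}\le\Gamma$ and apply this inequality with $L=2,4,8,\dots$. Since $28+35\sqrt2/8<35$, induction gives $E_{T'+2L-1}\le35\Gamma/\sqrt{\delta L}$ for every power of two $L$.

Choose the power of two $L\in(T/8,T/4]$, so that $T'+2L-1\le T$. Lemma 4 gives $\Gamma\le864R^2/(\delta T)$. Hence

$$
E_T\le35\cdot864\sqrt8\,R^2(\delta T)^{-3/2}\le300^2R^2(\delta T)^{-3/2}.\qquad∎
$$

### E. Proof of Theorem 2

*Step 1: a test vector.* Fix $t\ge1$. We construct a vector $\psi$ with

$$
K\psi=Ku^{t+1},\qquad\|\psi\|^2\le\chi\|Ku^{t+1}\|^2,\qquad\langle q^{t+1}-q^t,\psi\rangle\ge0.\tag{16}
$$

Its $\mu$-block is zero, and its $\gamma$-block is that of $(I-\Pi)u^{t+1}$. For each coordinate of $\theta$, let $x\in\mathbb R^n_+$ collect the corresponding entries of $u^{t+1}$. Take $x-(\min_ax_a/\mathbf k_a)\mathbf k$ as that part of $\psi$.

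We have subtracted only vectors in $\ker K$, which gives the first property. Each $\theta$-part has a zero entry, so the definition of $\chi$ gives the second.

For the third, note that each $\theta$-part lies between $0$ and $x$. The $\gamma$-blocks of $q^t$ and $q^{t+1}$ vanish, and their $\theta$-blocks are nonpositive. Hence $\langle q^t,\psi\rangle\le0$, while $\langle q^{t+1},\psi\rangle=0$ by complementarity.

If $\mathcal K=\mathbb R^B$, then $\psi=(I-\Pi)u^{t+1}$ satisfies (16) with $\tau$ in place of $\chi$. The rest of the proof is the same in both cases.

Subtracting consecutive instances of (2) gives

$$
Wu^{t+1}+q^{t+1}-q^t=-(I-W)(d^{t+1}-d^t)-(p^t-p^{t-1}).
$$

Take the inner product with $\psi$. By (16) and (5),

$$
\|Ku^{t+1}\|^2\le2\chi\big(\|d^{t+1}-d^t\|^2+\|p^t-p^{t-1}\|^2\big)\le\frac{6\chi}\delta(E_t-E_{t+1}).\tag{17}
$$

*Step 2: a tail inequality.* Let

$$
\mathcal L_t=\Phi(u^t)-\Phi^*+\langle w^t,Ku^t\rangle+\tfrac12\|Ku^t\|^2 .
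$$

By (8) and $\mathcal G\ge0$, we have $-R\rho_t\le\mathcal L_t\le3R\rho_t+E_t/2$. In particular, $\mathcal L_t\to0$.

The update of $u$ is a proximal gradient step on the augmented Lagrangian, and the update of $w$ increases that function by $\|Ku^{t+1}\|^2$. So Lemma 1 and (4) give

$$
\mathcal L_{t+1}\le\mathcal L_t-\|d^{t+1}\|^2_{I-(H+W)/2}+\|Ku^{t+1}\|^2\le\mathcal L_t-\delta E_{t+1}+2\|Ku^{t+1}\|^2 .
$$

Insert (17) and sum to infinity. With $U_t=\sum_{s\ge t}E_s$, we get $\delta U_{t+1}\le3R\rho_t+(\frac12+12\chi/\delta)E_t$. Therefore

$$
U_t\le\frac{3R}\delta\sqrt{E_t}+\frac{14\chi}{\delta^2}E_t,\qquad E_t=U_t-U_{t+1}.\tag{18}
$$

*Step 3: the rate.* Let $T\ge T_2$. We may assume $E_T>0$. At each $t<T$, one of the two terms in (18) is at least $U_t/2$. Hence

$$
\frac1{U_{t+1}}\ge\frac1{U_t}+\frac{\delta^2}{36R^2}\qquad\text{or}\qquad U_{t+1}\le\Big(1-\frac{\delta^2}{28\chi}\Big)U_t .
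$$

Let $k=\lfloor T/3\rfloor\ge T/5$. One alternative occurs at least $k$ times among $t=1,\dots,2k$. Since $U_t$ is nonincreasing and $U_1\le3R^2/\delta$,

$$
E_T\le\frac{3U_{2k+1}}T\le\max\Big\{\frac{540R^2}{(\delta T)^2},\ \frac{9R^2}{\delta T}e^{-x}\Big\},\qquad x=\frac{\delta^2T}{140\chi}.
$$

For $T\ge T_2$ we have $xe^{-x}\le\frac2ee^{-x/2}\le\delta/(e\chi)$, so $\delta Te^{-x}\le140/e$. Both terms of the maximum are then at most $24^2R^2/(\delta T)^2$.

*Step 4: the little-$o$ statement.* The iterates are bounded, $\rho_t\to0$, and the iteration map is continuous. Hence some cluster point $\zeta^\infty$ is a saddle point. By (5), the distance to it is nonincreasing, so $\zeta^t\to\zeta^\infty$.

Apply Step 3 to the run started at $\zeta^s$, with saddle point $\zeta^\infty$. This gives $\limsup_TT\rho_T\le24\|\zeta^s-\zeta^\infty\|_\sharp/\delta$. Now let $s\to\infty$. ∎

### F. Proof of Theorem 3

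With single-agent clusters, $\mathsf L^i=0$, so we may take $\gamma\equiv0$. By eigenvalue interlacing, $\chi=\max_a1/\lambda_{\min}(\mathcal W_{-a})$ whenever $\chi>1$. All instances have $b_a=0$. When $f_a$ is the indicator of a point, any modulus $\sigma_a$ is valid, and we choose it so that $c_ah_a=1/4$.

In (a) and (b), the $\theta$-block of $u^t$ will be $v\otimes\xi^t$, up to a constant vector in $\ker K$. The sequence $\xi^t$ will decay geometrically. We set $w^t=-\sum_{s>t}Ku^s$. Then the update of $w$ holds, and on the $\theta$-block

$$
K^\top w^t+Wu^t=\mathcal Wv\otimes\Big(\xi^t-\sum_{s>t}\xi^s\Big).\tag{19}
$$

For a single mode $\xi^t=(1-\kappa)^t$, the bracket equals $(2-1/\kappa)\xi^t$.

**Part (a).** Take $f_a=g_a=\mathbb I_{\{0\}}$, so that $P=0$, and take $\mu=0$. Let $B=2$ and identify $\mathbb R^2$ with $\mathbb C$. Let $v$ be a unit eigenvector of $\mathcal W$ with eigenvalue $\ell=1/\tau$.

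Put $\kappa=\ell+\mathrm i\sqrt{\ell-\ell^2}$ and $\xi^t=(1-\kappa)^t$. Then

$$
\kappa=\ell(2-1/\kappa),\qquad|\kappa|^2=\ell,\qquad|1-\kappa|^2=1-\ell .
$$

Let the $\theta$-block of $u^t$ be $\mathbf k\otimes\phi+v\otimes\xi^t$, where $\phi\in\mathbb R^2_+$ is so large that all entries stay positive. By (19), this is a run of (2).

The point $(\mathbf k\otimes\phi,0)$ is a balanced saddle point with $R^2\le2$. Finally, $\|Ku^T\|=\sqrt\ell\,(1-\ell)^{T/2}\ge\sqrt\ell\,e^{-\ell T}$, because $\ell\le1/2$.

**Part (b).** We build a nonnegative pulse that travels through the coordinates of $\theta$ while one agent stays at zero.

Let $\ell=1/\chi=\lambda_{\min}(\mathcal W_{-o})$ for a suitable agent $o$. The off-diagonal entries of $\mathcal W$ are nonpositive, so taking absolute values does not increase a Rayleigh quotient. Hence there is a unit vector $v\ge0$ with

$$
v_o=0,\qquad(\mathcal Wv)_a=\ell v_a\ \ (a\ne o),\qquad(\mathcal Wv)_o\le0 .
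$$

*The modes.* Set

$$
\beta=1-24\ell,\qquad T_0=\lfloor\chi/48\rfloor,\qquad J=\Big\lceil\frac{T_0\sqrt\ell}{4\pi}\Big\rceil,\qquad B=2J-1 .
$$

Then $\beta^{T_0}\ge1/2$ and $T_0\ge\chi/50$, so $J\ge\sqrt\chi/629$.

For $|j|<J$, let $\kappa_j=1-\beta e^{2\pi\mathrm ij/T_0}$, with real part $\kappa_j'$ and imaginary part $\kappa_j''$. Both $24\ell$ and $2\pi|j|/T_0$ are at most $\sqrt\ell/2$. Consequently

$$
\kappa_j'\ge24\ell,\qquad|\kappa_j|^2\le\ell,\qquad|\kappa_j|\ge|\sin(2\pi j/T_0)|\ge192|j|\ell .
$$

These bounds give

$$
\sum_{|j|<J}\frac\ell{|\kappa_j|^2}\le\chi\Big(\frac1{24^2}+\frac{\pi^2}{3\cdot192^2}\Big)\le\frac\chi{500}.\tag{20}
$$

Put $\nu_j=\ell/|\kappa_j|^2-1\ge0$, and define

$$
\eta_j=\frac{\sqrt{\nu_j}\,\overline{\kappa_j}}{|\kappa_j|},\qquad
\mathbf a_j=\frac1{\sqrt{\kappa_j'}}\begin{pmatrix}-\mathrm i\sqrt{\nu_j}\,\kappa_j''\\|\kappa_j|\end{pmatrix},\qquad
\mathbf M_j=\begin{pmatrix}(\nu_j+2)\kappa_j'-2\ell&0\\0&0\end{pmatrix}+\mathbf a_j\mathbf a_j^{\mathsf H}.
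$$

Here $\mathsf H$ denotes the conjugate transpose. Since $\mathbf a_j^{\mathsf H}(1,\eta_j)^\top=\sqrt{\nu_j\kappa_j'}$, we have

$$
\mathbf M_j\begin{pmatrix}1\\\eta_j\end{pmatrix}=\begin{pmatrix}\kappa_j-\ell(2-1/\kappa_j)\\\kappa_j\eta_j\end{pmatrix}.\tag{21}
$$

The matrix $\mathbf M_j$ is positive semidefinite. We have $\|\mathbf a_j\|^2\le\ell/\kappa_j'$ and $(\nu_j+2)\kappa_j'\le2\ell/\kappa_j'$, so its trace is at most $3\ell/\kappa_j'\le1/8$.

Let $\mathbf e_j=B^{-1/2}(e^{2\pi\mathrm ijl/B})_{l=1}^B$, $|j|<J$, be the orthonormal Fourier basis. Define

$$
\mathbf M=\sum_{|j|<J}\mathbf M_j\otimes\mathbf e_j\mathbf e_j^{\mathsf H},\qquad
\begin{pmatrix}\xi^t\\\eta^t\end{pmatrix}=\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)(1-\kappa_j)^t\begin{pmatrix}1\\\eta_j\end{pmatrix}\otimes\mathbf e_j .
$$

The terms $j$ and $-j$ are complex conjugates, so $\mathbf M$, $\xi^t$ and $\eta^t$ are real. Also $0\preceq\mathbf M\preceq I/8$. By (21),

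$$
\begin{pmatrix}\xi^{t+1}\\\eta^{t+1}\end{pmatrix}=(I-\mathbf M)\begin{pmatrix}\xi^t\\\eta^t\end{pmatrix}-\ell\begin{pmatrix}\xi^t-\sum_{s>t}\xi^s\\0\end{pmatrix}.\tag{22}
$$

Each entry of $\xi^t$ is $B^{-1/2}\beta^t$ times a value of the Fejér kernel

$$
\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)e^{\mathrm ijx}=\frac1J\Big|\sum_{j=0}^{J-1}e^{\mathrm ijx}\Big|^2\ge0 .
$$

Moreover, $\xi^{t+T_0}=\beta^{T_0}\xi^t$ with $\beta^{T_0}\ge1/2$. Therefore

$$
0\le\xi^t\le\sum_{s>t}\xi^s.\tag{23}
$$

*The instance.* Take $M=2B$, $A_i=[I_B,0]$ and $g_a=\mathbb I_{\mathbb R^B\times\{0\}}$. Let $f_a$ be the conjugate of $s\mapsto s^\top\mathbf Ms/(2c_a)$. By Lemma 1 we may take $\sigma_a=8c_a$. Since $\|\mathbf H_a\|^2=2$, this gives $c_ah_a=1/4$.

Write $\mu_a=(\mu_a',\mu_a'')$. The proximal step sets $\mu_a'=0$ and leaves $\mu_a''$ free. In normalized variables, the $a$th term of $P$ is $\frac12\|(\mu_a'+\theta_a,\mu_a'')\|^2_{\mathbf M}$.

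In these variables, set $\mu_a'=0$ and $(\theta_a,\mu_a'')=v_a(\xi^t,\eta^t)$ at time $t$. For $a\ne o$, the update holds by (19), (22) and $v_a\xi^{t+1}\ge0$. At agent $o$, the gradient of $P$ is zero, and the block (19) is nonnegative by (23). The projection therefore returns $\theta_o=0$, as required. So we have a run of (2).

*The bound.* The origin is a balanced saddle point. By Parseval's identity, both $\|u^0\|^2$ and $\|w^0\|^2$ are at most $\sum_j\ell/|\kappa_j|^2$. So (20) gives $R^2\le\chi/250$. On the other hand,

$$
\|Ku^T\|^2=\ell\beta^{2T}\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)^2\ge\frac{2J}3\ell\beta^{2T}\ge\frac14R^2\chi^{-3/2}\beta^{2T}.
$$

Finally, $\beta\ge e^{-25/\chi}$ for $\chi\ge48^2$.

**Part (c).** Take $M=B=1$, $A_i=1$ and $g_a=0$. Let $f_a$ be the indicator of the point $-\mathbf k_a/\sqrt{c_a}$. Then $\mu\equiv0$, and $P(u)=\langle\mathbf k,u\rangle$ on the $\theta$-block. The origin is a balanced saddle point.

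From $u^0=2T\mathbf k$ and $w^0=0$, the iterates are $u^t=(2T-t)\mathbf k$ and $w^t=0$ for $t\le2T$. Hence $R=2T$, $\rho_T=1$ and $\Phi(u^T)-\Phi^*=T$. ∎

### G. Proof of Theorem 4

The construction uses the rotation performed by Douglas–Rachford splitting on a pair of lines, as in [6]. Here two such rotations are placed inside one cone shared by both agents.

Take $f_a=g_a=\mathbb I_{\{0\}}$, $b_a=0$ and $h_a=1/4$, with $\mu=\gamma=0$. Then $P=0$, and the origin is a balanced saddle point. On the $\theta$-block, $W=I-\Pi$ and $KK^\top=I$. With $s^t=\Pi u^t-K^\top w^t$, the iteration becomes

$$
u^{t+1}=\mathrm P_{\mathcal K\times\mathcal K}[s^t],\qquad s^{t+1}=\Pi u^{t+1}+(I-\Pi)(s^t-u^{t+1}).
$$

Every $s^0$ arises from an initial state with $u^0=\Pi s^0$ and $R=\|s^0\|$.

Identify $\mathbb R^4$ with $\mathbb C^2$, and put

$$
\alpha_1=\frac1{4T},\qquad\alpha_2=\frac1{2\sqrt T},\qquad\varrho=\Big(\frac{\sin2\alpha_1}{\sin2\alpha_2}\Big)^{1/2}\le1 .
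$$

Let $\mathcal K$ be generated by $(e^{\mathrm i\alpha_1},\pm\varrho e^{\mathrm i\alpha_2})$ and their complex conjugates. The cone is invariant under conjugation, so the form $s^t=(\varsigma,\bar\varsigma)$ is preserved. With $\theta=\mathrm P_{\mathcal K}[\varsigma]$, one step replaces $\varsigma$ by $\operatorname{Re}\theta+\mathrm i\operatorname{Im}(\varsigma-\theta)$.

Write $\varsigma_k=e^{\mathrm i\alpha_k}(x_k+\mathrm iy_k)$ for $k=1,2$, and suppose that

$$
x_1\ge1,\qquad y_1\ge1,\qquad|x_2+\mathrm iy_2|\le\varrho.\tag{24}
$$

We claim that $\theta_k=x_ke^{\mathrm i\alpha_k}$. This point is a nonnegative combination of the first two generators, and its difference from $\varsigma$ is orthogonal to both. The inner products of $\varsigma-\theta$ with the other two generators are $-y_1\sin2\alpha_1\mp\varrho y_2\sin2\alpha_2\le0$. This proves the claim. Consequently, one step multiplies $x_k+\mathrm iy_k$ by $e^{-\mathrm i\alpha_k}\cos\alpha_k$.

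Start from $x_1+\mathrm iy_1=2+2\mathrm i$ and $x_2+\mathrm iy_2=\varrho e^{\mathrm i(T-1)\alpha_2}$. Then $R^2=2(8+\varrho^2)\le18$. The first number moves by at most $2\sqrt2\sin\alpha_1<1/T$ per step, and the second decreases in modulus. So (24) holds for all $t\le T$.

At time $T-1$ we have $x_2=\varrho\cos^{T-1}\alpha_2\ge\frac78\varrho$. Also,

$$
\varrho^2\sin^2\alpha_2=\tfrac12\sin2\alpha_1\tan\alpha_2\ge\tfrac19T^{-3/2}.
$$

Therefore

$$
\|Ku^T\|=\sqrt2\,\|\operatorname{Im}\theta\|\ge\sqrt2\cdot\tfrac78\varrho\sin\alpha_2\ge\tfrac7{72}RT^{-3/4}\ge\tfrac1{11}RT^{-3/4}.\qquad∎
$$
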